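# A Short Duality-Free Analysis of Primal-Dual Learning in Markov Potential Games with a Shared Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Dorothy, and Fu (2025) study projected dual descent with a Nash oracle in Markov potential games with a shared constraint. Their main theorem bounds the value function gap and the constraint violation of a randomly selected iterate. We replace their five-lemma argument by two telescoping sums. The new proof covers both dual update rules at once, gives smaller constants, and uses neither strong duality nor a potential function. The statement needs one correction. The gap bounds hold as printed. The violation bounds hold, with the printed right-hand sides, for the violation $(\mathbb E[V_c]-\alpha)_+$ of the mixed output policy. For the printed quantity $\mathbb E[(V_c-\alpha)_+]$ they are false, as we show with a one-state game.

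## Introduction

In a constrained Markov game, agents pursue their own rewards while keeping an expected cost $V_c$ below a threshold $\alpha$. A natural method puts a price on the cost, solves the resulting unconstrained game, and moves the price according to the excess cost. Feng, Dorothy, and Fu (2025), henceforth FDF, analyze this method for Markov potential games (MPGs) with one shared constraint. Their main result, Theorem 2, asserts that the value function gap and the constraint violation are $\mathcal O(\epsilon+1/\sqrt T)$ after $T$ calls to an $\epsilon$-accurate Nash equilibrium (NE) oracle, for suitable step sizes. Their argument combines strong duality, a bound on optimal multipliers, the potential function, and a regret inequality. This note makes three contributions.

First, we give a short, self-contained analysis (Theorem 1). While the price is below its cap, excess cost raises the price and therefore telescopes. When the price hits the cap, the Slater condition forces the excess cost to be small already.

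Second, we show that the order of expectation and positive part matters. **We do not prove FDF's violation bounds in their printed form, because that form is false** (Theorem 2). We prove them with the positive part outside the expectation, for the same algorithm and under the same assumptions. We also recover the printed form whenever the excess cost does not change sign during the run.

Third, we determine the effect of FDF's logarithmic weights (Theorem 3). They improve the gap bound by a factor $\log T$, as claimed, but they worsen the violation by that factor.

### Related Work

**Constrained Markov games and MPGs.** FDF's algorithm and analysis descend from the method of Chen, Ma, and Zhou (2022) for correlated equilibria. Alatur et al. (2024) and Chen, Zhou, and Huang (2024) showed that strong duality over product policies can fail. The example of Alatur et al. even satisfies Assumption 1 below, which is one reason to avoid duality. Alatur et al. (2024) and Jordan, Barakat, and He (2024) compute constrained approximate equilibria by other algorithms. Das et al. (2025) obtain a nonstationary solution from a sequence of Lagrangian games. For a cooperative problem, Fan, Cao, and Wei (2026) bound the violation of a mixed policy without duality, by comparison with a Slater policy. Their bound needs a projection radius that grows with $T$, whereas the radius here is fixed.

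**Dual subgradient methods.** Our tools are classical. Telescoping the multiplier and its square, and testing against a Slater point, appear in Nedić and Ozdaglar (2009), in drift-plus-penalty analysis (Neely 2010), and in constrained reinforcement learning (Calvo-Fullana et al. 2024). Those analyses control the multiplier through a dual optimum or a separate drift argument. Step I below is the standard computation that also underlies FDF's Lemmas 4 and 5. Our contribution to the proof is the treatment of the cap in Steps II and III.

**Error cancellation.** It is well known that Lagrangian iterates can oscillate and be feasible only on average (Efroni, Mannor, and Pirotta 2020; Calvo-Fullana et al. 2024; Müller et al. 2024). Our counterexample is a small instance of this phenomenon.

## Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$ and $(x)_+=\max\{x,0\}$. The index $-i$ refers to all agents other than $i$. Sums without limits run over $t=0,\dots,T-1$.

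**Games and value functions.** Consider a finite $N$-agent Markov game with discount factor $\gamma\in[0,1)$, a fixed initial distribution, rewards $r_i\ge0$, a shared cost $c\ge0$, and a threshold $\alpha$. For a product policy $\pi=(\pi_1,\dots,\pi_N)$ and a function $f$ of the state and joint action, let
$$V_f(\pi)=\mathbb E_\pi\Big[\sum_{h=0}^\infty\gamma^h f(s_h,a_h)\Big].$$
This is linear in $f$. Fix positive constants with $V_{r_i}\le R_{\max}$, $V_c\le C_{\max}$ and $\alpha\le C_{\max}$. The game is an MPG if there is a function $\phi(\pi)$ whose change under any unilateral deviation equals the change in the deviating agent's value. Our upper bounds do not need this property.

**Value function gap.** A policy $\pi$ is *permissible* if $V_c(\pi)\le\alpha$. Following FDF, define
$$D_i(\pi)=\max_{\pi_i':\,V_c(\pi_i',\pi_{-i})\le\alpha}V_{r_i}(\pi_i',\pi_{-i})-V_{r_i}(\pi).$$
The gap can be negative when $\pi$ is not permissible. We use FDF's Slater condition.

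**Assumption 1 (Slater Condition).** There is a margin $u>0$ such that every agent $i$ has, against every $\pi_{-i}$, a policy $\pi_i'$ with $V_c(\pi_i',\pi_{-i})\le\alpha-u$.

Since costs are nonnegative, $0<u\le\alpha$.

## The Primal-dual Algorithm

We write FDF's Algorithm 2 in a form that contains both of its update rules. Fix a cap $\xi>0$, step sizes $\eta_t>0$, and weights $0\le\rho_0\le\rho_1\le\cdots$ with $\rho_1>0$. Start from $\lambda_0=0$ and perform the following two updates for $t=0,\dots,T-1$.

**Primal update.** An oracle returns a joint policy $\pi_t=(\pi_{i,t},\pi_{-i,t})$ such that
$$V_{r_i-\lambda_tc}(\pi_i',\pi_{-i,t})-V_{r_i-\lambda_tc}(\pi_t)\le\epsilon\qquad\text{for all }i\text{ and }\pi_i'.\tag{1}$$

**Dual update.** With the excess cost $g_t=V_c(\pi_t)-\alpha$, set
$$\lambda_{t+1}=\mathrm{Proj}_{[0,\xi]}\Big(\frac{\rho_t\lambda_t+\eta_tg_t}{\rho_{t+1}}\Big).\tag{2}$$

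**Output.** Put
$$w_t=\eta_t\rho_t,\qquad W=\sum w_t,\qquad S=\sum\eta_t^2,$$
and assume $W>0$. The *mixed output policy* draws a common index $\tau$ with $\mathbb P[\tau=t]=w_t/W$ and then follows $\pi_\tau$. Its expected cost is $\mathbb E[V_c(\pi_\tau)]$, so its constraint violation is $(\mathbb E[g_\tau])_+$. All expectations below are over $\tau$. If the oracle is randomized, the results hold for every run in which (1) holds.

**The two rules.** FDF's update rule (3) is the case $\eta_t\equiv\eta$, which we call the *$\rho$-rule*. Their update rule (4) is the case $\rho_t\equiv1$, which we call the *$\eta$-rule*. They take $\xi=2HR_{\max}/u$, with a horizon factor $H$ that is not specified in the discounted model. Our results cover every $H\ge1$.

## Theoretical Guarantees

**Theorem 1.** Suppose Assumption 1 holds and $\xi\ge R_{\max}/u$. Then
$$\mathbb E[D_i(\pi_\tau)]\le\epsilon+\frac{C_{\max}^2S}{2W}\qquad\text{for all }i\in[N],\tag{3}$$
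$$(\mathbb E[g_\tau])_+\le\frac\epsilon\xi+\frac1W\Big(\xi\rho_T^2+\frac{C_{\max}^2S}{\xi}\Big).\tag{4}$$

The proof is at the end of this section. Specializing the theorem gives the four right-hand sides of FDF's Theorem 2.

**Corollary 1.** Keep the hypotheses of Theorem 1, and put $Z=\sum\rho_t$ and $\delta_t=\rho_{t+1}-\rho_t$. Under the $\rho$-rule,
$$\mathbb E[D_i(\pi_\tau)]\le\epsilon+4C_{\max}^2\frac{\eta T}{Z},$$
$$(\mathbb E[g_\tau])_+\le\frac{2\epsilon}\xi+\frac1Z\Big[\frac\xi\eta\Big(\rho_0^2+\sum_{t=0}^{T}\delta_t^2+4\sum\rho_t\delta_t\Big)+\frac{4T\eta C_{\max}^2}{\xi}+2C_{\max}(\rho_T-\rho_0)\Big].\tag{5}$$
Under the $\eta$-rule,
$$\mathbb E[D_i(\pi_\tau)]\le\epsilon+2C_{\max}^2\frac{\sum\eta_t^2}{\sum\eta_t},$$
$$(\mathbb E[g_\tau])_+\le\frac{2\epsilon}\xi+\frac1{\sum\eta_t}\Big(\xi+\frac{4C_{\max}^2}{\xi}\sum\eta_t^2\Big).\tag{6}$$

*Proof.* For the $\rho$-rule, substitute $W=\eta Z$, $S=T\eta^2$ and
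$$\rho_T^2=\rho_0^2+\sum\delta_t^2+2\sum\rho_t\delta_t$$
into (3) and (4). For the $\eta$-rule, substitute $\rho_T=1$ and $W=\sum\eta_t$. Each displayed bound exceeds the result by nonnegative terms. □

FDF print (5) and (6) with $\mathbb E[(g_\tau)_+]$ on the left. If the $g_t$ are all nonnegative or all nonpositive, this equals $(\mathbb E[g_\tau])_+$, and Corollary 1 gives the printed statement. Appendix C gives a condition on the oracle that ensures this. In general the printed statement fails.

**Theorem 2.** For every $N\ge1$ there is a one-state MPG with $R_{\max}=C_{\max}=1$ and $u=1/2$, together with an exact oracle, such that
$$\mathbb E[(g_\tau)_+]\ge\frac14-\frac{S}{4W}$$
for all parameters allowed in Theorem 1.

For example, take the $\eta$-rule with $\epsilon=0$, $\xi=4$, $T=10^4$ and $\eta_t=1/\sqrt T$. Then $\mathbb E[(g_\tau)_+]\ge0.2475$, while the right side of (6) is $0.05$. Appendix A shows that the printed form of (5) fails as well.

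We next evaluate Theorem 1 on the two schedules of FDF's Theorem 3.

**Theorem 3.** Keep the hypotheses of Theorem 1, and let $\eta_t=1/\sqrt T$ with $T\ge2$. For uniform weights $\rho_t=1$,
$$\mathbb E[D_i(\pi_\tau)]\le\epsilon+\frac{C_{\max}^2}{2\sqrt T},\qquad(\mathbb E[g_\tau])_+\le\frac\epsilon\xi+\frac{\xi+C_{\max}^2/\xi}{\sqrt T}.$$
For logarithmic weights $\rho_t=\log(t+1)$,
$$\mathbb E[D_i(\pi_\tau)]\le\epsilon+\mathcal O\Big(\frac{C_{\max}^2}{\sqrt T\log T}\Big),\qquad(\mathbb E[g_\tau])_+\le\frac\epsilon\xi+\mathcal O\Big(\frac{\xi\log T}{\sqrt T}+\frac{C_{\max}^2}{\xi\sqrt T\log T}\Big).$$
The order $\log T/\sqrt T$ is attained: with logarithmic weights, the game and oracle of Theorem 2 give $\mathbb E[g_\tau]\ge(\frac12-o(1))\log T/\sqrt T$.

**Effect of the weights.** The violation rate $1/(\sqrt T\log T)$ in FDF's Theorem 3 therefore fails even for the mixed policy. Its derivation treats $\sum\rho_t\delta_t$ as bounded, but this sum has order $\log^2T$. By Theorem 1, uniform weights with the smaller step $\eta_t=1/(\sqrt T\log T)$ give bounds of the same orders as logarithmic weights.

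**Compare with Feng, Dorothy, and Fu (2025).** FDF bound the violation using a regret inequality (their Lemma 6), strong duality and the potential (their Theorem 1 and Lemma 7), and a bound on optimal multipliers adapted from Chen, Ma, and Zhou (2022). Steps II and III below replace all of these.

The error is in their Lemma 8. The regret inequality holds for one comparator $\widetilde\lambda$ fixed over all iterations, but it is applied with a comparator that depends on the sign of $g_t$. Fixing $\widetilde\lambda=\xi$ does not by itself yield (5), since a weighted sum of the $(g_t)_+$ is then left uncontrolled. The corrected statement thus also needs a further argument.

### Proof of Theorem 1

Let $\mu_t=\rho_t\lambda_t$. Then $\mu_0=0$, and (2) reads
$$\mu_{t+1}=\min\{(\mu_t+\eta_tg_t)_+,\ \xi\rho_{t+1}\}.\tag{7}$$
By linearity, (1) says that every deviation $\pi'=(\pi_i',\pi_{-i,t})$ satisfies
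$$V_{r_i}(\pi')-V_{r_i}(\pi_t)\le\epsilon+\lambda_t\big(V_c(\pi')-V_c(\pi_t)\big).\tag{8}$$
Also $|g_t|\le C_{\max}$, because $V_c(\pi_t)$ and $\alpha$ both lie in $[0,C_{\max}]$.

**Step I: The gap telescopes.** Maximizing the left side of (8) over permissible $\pi'$ gives $D_i(\pi_t)\le\epsilon-\lambda_tg_t$. By (7),
$$\mu_{t+1}^2\le(\mu_t+\eta_tg_t)^2\le\mu_t^2+2w_t\lambda_tg_t+\eta_t^2C_{\max}^2.\tag{9}$$
Summing over $t$ gives $-\sum w_t\lambda_tg_t\le C_{\max}^2S/2$, and (3) follows.

**Step II: Near the cap, the excess cost is small.** Apply (8) to the deviation given by Assumption 1. The left side is at least $-R_{\max}\ge-\xi u$, so $\lambda_t(g_t+u)\le\epsilon+\xi u$. Rearranging, and using $\lambda_t\le\xi$ and $g_t+u\le V_c(\pi_t)\le C_{\max}$, we get
$$\xi g_t\le\epsilon+(\xi-\lambda_t)(g_t+u)\le\epsilon+(\xi-\lambda_t)C_{\max}.\tag{10}$$

**Step III: The violation telescopes.** We claim that for every $t$,
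$$w_tg_t\le\rho_t(\mu_{t+1}-\mu_t)+\frac{\epsilon w_t+\eta_t^2C_{\max}^2}{\xi}.\tag{11}$$
If $\mu_t+\eta_tg_t\le\xi\rho_{t+1}$, then (7) gives $\eta_tg_t\le\mu_{t+1}-\mu_t$, so the first term alone bounds $w_tg_t$. Otherwise $\mu_{t+1}=\xi\rho_{t+1}\ge\xi\rho_t$, and therefore
$$0\le\rho_t(\xi-\lambda_t)\le\mu_{t+1}-\mu_t\le\eta_tg_t\le\eta_tC_{\max}.$$
In this case the first term of (11) is nonnegative, and multiplying (10) by $w_t/\xi$ shows that the second term alone bounds $w_tg_t$. This proves (11).

Since $\rho_t\mu_{t+1}\le\rho_{t+1}\mu_{t+1}$, the first terms of (11) sum to at most $\rho_T\mu_T\le\xi\rho_T^2$. Summing (11) and dividing by $W$ bounds $\mathbb E[g_\tau]$ by the right side of (4), which is nonnegative. □

## Conclusion

The guarantees for projected dual descent with a Nash oracle follow from testing the equilibrium inequality at two deviations, the best permissible one and the Slater one, and then telescoping. The argument applies to any Markov game satisfying Assumption 1, and the potential matters only for implementing the oracle. The guarantees concern the mixed output policy. They cannot in general be transferred to a single iterate, since every iterate may be far from a constrained NE.

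## Appendix A: Proof of Theorem 2

Take one state, action sets $\{0,1\}$, threshold $\alpha=1/2$, and
$$r_1(a)=\dots=r_N(a)=c(a)=(1-\gamma)\,a_1a_2\cdots a_N.$$
If agent $j$ plays action $1$ with probability $p_j$, then all $V_{r_i}$ and $V_c$ equal $v=p_1\cdots p_N$. Hence $v$ is a potential, and we may take $R_{\max}=C_{\max}=1$. Any agent can make the cost zero by playing $0$, so Assumption 1 holds with $u=1/2$.

Let the oracle return $p_2=\dots=p_N=1$, with $p_1=1$ if $\lambda_t\le1$ and $p_1=0$ otherwise. This policy globally maximizes the common payoff $(1-\lambda_t)v$, so it satisfies (1) with $\epsilon=0$.

At every iteration $g_t=\pm\frac12$ and $D_1(\pi_t)=\frac12-p_1=-g_t$. Therefore
$$D_1(\pi_t)+2(g_t)_+=\tfrac12.\tag{12}$$
Taking expectations and applying (3) with $\epsilon=0$ proves the theorem. □

**Both printed bounds fail.** Under either schedule of Theorem 3 we have $S=1$ and $W\to\infty$, so $\mathbb E[(g_\tau)_+]\ge\frac14-o(1)$. The right sides of (5) and (6) tend to $2\epsilon/\xi$. For (5) with logarithmic weights, this holds because $Z=\log(T!)$ and the factor multiplying $\xi/\eta$ is at most $2\rho_{T+1}^2$. FDF's cap in this game is $\xi\ge4$, and an exact oracle satisfies (1) for every $\epsilon\ge0$. The printed bounds thus fail for every $\epsilon<1/2$ once $T$ is large.

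**Other output weights or tie-breaking do not help.** By (12), no distribution over these iterates makes both $\mathbb E[D_1(\pi_\tau)]$ and $\mathbb E[(g_\tau)_+]$ small. As for ties, take $N=1$, $\epsilon=0$, and the uniform schedule with $T$ not a perfect square. Every $\lambda_t$ is then an integer multiple of $1/(2\sqrt T)$ in $[0,3/2]$, so $\lambda_t\ne1$. The best response is always unique, and the run above is the only possible one.

## Appendix B: Proof of Theorem 3

Write $\eta=1/\sqrt T$, so that $S=1$. Uniform weights give $W=\sqrt T$ and $\rho_T=1$. Logarithmic weights give $\rho_T=\log(T+1)$ and
$$W=\frac{\log(T!)}{\sqrt T}=(1+o(1))\sqrt T\log T.$$
The upper bounds follow from Theorem 1.

For the lower bound, note that the oracle of Appendix A satisfies $(1-\lambda_t)g_t\ge0$. Summing (9) then gives
$$W\,\mathbb E[g_\tau]\ge\sum w_t\lambda_tg_t\ge\tfrac12(\mu_T^2-1).\tag{13}$$
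Let $m=\lfloor T/2\rfloor$ and $m\le t<T$. The cap in (7) is at least $\rho_m$, because $\xi\ge2$. If $\mu_t\le\rho_m$, then $\lambda_t\le1$ and $g_t=\frac12$, so $\mu_{t+1}\ge\min\{\mu_t+\eta/2,\rho_m\}$. If $\mu_t>\rho_m$, then $\mu_{t+1}\ge\rho_m-\eta/2$. Induction from $\mu_m\ge0$ yields
$$\mu_T\ge\min\{(T-m)\eta/2,\ \rho_m-\eta/2\}=(1-o(1))\log T.$$
Substituting this into (13) completes the proof. □

## Appendix C: A Condition for the Printed Form

**Proposition 1.** Keep the hypotheses of Theorem 1. Suppose that $g_t=G(\lambda_t)$ for an $L$-Lipschitz function $G$ on $[0,\xi]$, and that $L\eta_t\le\rho_{t+1}$ for all $t<T$. Then (4), and under the respective rules (5) and (6), hold with $\mathbb E[(g_\tau)_+]$ on the left.

*Proof.* It suffices to show that $g_t$ does not change sign. If $G(0)\le0$, then $\lambda_t=0$ and $g_t=G(0)$ for all $t$. If $G>0$ on $[0,\xi]$, every $g_t$ is positive.

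In the remaining case, let $z>0$ be the smallest zero of $G$, so that $0\le G(\lambda)\le L(z-\lambda)$ on $[0,z]$. If $\lambda_t\le z$, then
$$\frac{\rho_t\lambda_t+\eta_tg_t}{\rho_{t+1}}\le\lambda_t+\frac{L\eta_t}{\rho_{t+1}}(z-\lambda_t)\le z,$$
and hence $\lambda_{t+1}\le z$. By induction every $\lambda_t$ lies in $[0,z]$, so every $g_t$ is nonnegative. □
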